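# Lower bounds for a pricing problem under Monge property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of pricing $m$ items for $n$ buyers, each of whom picks the item with the largest benefit minus price. When the benefit matrix has the extended Monge property, Günlük solves this problem in $O(nm^2)$ time, and his analysis easily yields $O(nm)$. We show that no algorithm runs in $O((n+m)^{2-\gamma})$ time for a fixed $\gamma>0$, unless the Strong Exponential Time Hypothesis fails. This holds even when demands are equal to one and the benefit matrix has rank two and is given by $O(n+m)$ short numbers. In fact, the longest common subsequence problem for binary strings reduces to this case in linear time. The conditional bound persists when each buyer's benefits are proportional to one of only two vectors.

We also prove two unconditional bounds for extended Monge matrices and unit demands. If $n,m\ge 1/\varepsilon$, a deterministic algorithm that estimates the optimal revenue within a factor $1-\varepsilon$ must read $\Omega(\varepsilon^{-2})$ benefits, and this is tight up to logarithmic factors. If at most $K$ items may be offered, where $3\le K\le\min\{n,m\}/3$, the best branch-free dynamic program built from sums and maxima uses $\Theta(Knm)$ maxima.

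## 1 Introduction

This paper asks how far the dynamic programming algorithm of Günlük [8] for product line pricing can be improved. In this problem a seller has an unlimited supply of the items $J=\{1,\dots,m\}$ and faces the buyers $I=\{1,\dots,n\}$. Buyer $i$ has demand $D_i>0$ and benefit $B_{i,j}\ge0$ for item $j$. Given prices $P\ge0$, he chooses an item that maximizes $B_{i,j}-P_j$, and pays $D_iP_j$ if this utility is non-negative. Ties go to the higher benefit and then to the smaller index. The seller can withhold an item by giving it a prohibitive price. We write $z$ for the maximum revenue, and $z_K$ for the maximum revenue when at most $K$ items are offered.

If $B$ has the extended Monge property, defined in Section 2, the algorithm of [8] finds $z$ in $O(nm^2)$ time. Rearranging its recursion gives $O(nm)$, and there are reasons to hope for much more. For fixed prices, the matrix searching algorithm of [2] finds the choices of all buyers after reading only $O(n+m)$ benefits. Monge structure also accelerates path problems with a prescribed number of links [3]. Moreover, benefits often have a short description. If the items are calling plans with $q_j$ units of voice and $r_j$ units of data, a natural model is
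$$B_{i,j}=a_iq_j+b_ir_j. \tag{1}$$
With one attribute instead of two, the problem is solved in linear time.

We prove three lower bounds.

* Computing $z$ for extended Monge matrices of the form (1) is at least as hard as computing the length of a longest common subsequence of two binary strings. Under the Strong Exponential Time Hypothesis (SETH) it needs essentially quadratic time, even if the ratio $a_i/b_i$ takes only two values (Theorem 6).
* For unit demands and $n,m\ge1/\varepsilon$, the number of benefits that a deterministic $(1-\varepsilon)$-approximation has to read is $\varepsilon^{-2}$, up to logarithmic factors (Theorem 9).
* For $3\le K\le\min\{n,m\}/3$, branch-free recursions of the kind used in [8] need $\Omega(Knm)$ steps to compute $z_K$ (Theorem 12). For such recursions, the bound $nm^2$ is therefore tight when $K$ is proportional to $m$.

We know of no earlier lower bounds of these kinds under the extended Monge property. The closest hardness result is due to Chawla, Rezvan, Teng and Tzamos [7]. They assume only that all buyers rank the items in the same order, and they prove strong NP-hardness and give an approximation scheme. Our first bound builds on the quadratic lower bounds for string problems in [1, 5, 6]. The third uses a device of Kociumaka and Polak [10] and an elimination argument in the style of Schnorr [13].

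Section 2 recasts pricing as a monotone assignment problem and shows that every such problem arises from pricing. Sections 3, 4 and 5 prove the three bounds in turn.

## 2 Monge property and threshold vectors

Set $B_{i,m+1}=0$ and let $\delta_{i,j}=B_{i,j}-B_{i,j+1}$. A non-negative matrix $B$ has the *extended Monge property* of [8] if its rows and columns are non-increasing and $\delta_{i,j}\ge\delta_{i+1,j}$ for $i<n$ and $j<m$. This is equivalent to
$$\delta_{1,j}\ge\delta_{2,j}\ge\dots\ge\delta_{n,j}\ge0\qquad\text{for all }j\in J. \tag{2}$$
We assume (2) throughout.

A *threshold vector* is a vector $t\in I^m$ with $t_1\le\dots\le t_m$. We say that $t$ assigns column $j$ to row $t_j$, and that it *uses* the rows $t_1,\dots,t_m$. For any $n\times m$ matrix $W$, let $W(t)=\sum_jW_{t_j,j}$. Finally, define
$$S_i=D_1+\dots+D_i,\qquad R_{i,j}=S_i\,\delta_{i,j}.$$

### 2.1 Revenue in terms of thresholds

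The next proposition is essentially the revenue formula of [8, Section 3], a discrete relative of those in [11, 12]. We include a proof because we also need it for $z_K$.

**Proposition 1** *The value $z_K$ is the maximum of $R(t)$ over the threshold vectors that use at most $K$ rows. In particular, $z=\max_tR(t)$.*

**Proof.** Given $t$, offer the items $j$ with $j=1$ or $t_{j-1}<t_j$, at prices $P_j=\sum_{k\ge j}\delta_{t_k,k}$. There is one such item for each row used. The utility of buyer $i$ for item $j$ is $\sum_{k\ge j}(\delta_{i,k}-\delta_{t_k,k})$. By (2), the terms with $t_k<i$ are non-positive and the others are non-negative. So if $i\le t_m$, the offered item $\min\{k:t_k\ge i\}$ maximizes his utility, and this utility is non-negative. Ties can only raise his payment. The revenue is therefore at least
$$\sum_iD_i\sum_{k:\,t_k\ge i}\delta_{t_k,k}=R(t).$$

Conversely, fix prices for at most $K$ items, and treat not buying as item $m+1$ with price $0$. As benefits are non-increasing in $j$, buyer $i$ chooses the utility maximizer $\alpha(i)$ of smallest index. He strictly prefers $\alpha(i)$ to every offered $j<\alpha(i)$, and by (2) so does every later buyer. Hence $\alpha$ is non-decreasing.

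We may assume that something is sold. Let $j_1<\dots<j_k\le m$ be the items sold, let $j_{k+1}=m+1$, and let $i_l$ be the last buyer of $j_l$. Since $i_l$ weakly prefers $j_l$ to $j_{l+1}$, the revenue is
$$\sum_{l=1}^kS_{i_l}(P_{j_l}-P_{j_{l+1}})\le\sum_{l=1}^kS_{i_l}(B_{i_l,j_l}-B_{i_l,j_{l+1}})\le R(t),$$
where $t_j=i_l$ for $j_l\le j<j_{l+1}$, and $t_j=i_1$ for $j<j_1$. This vector uses $k\le K$ rows. ■

Consequently $z=F(n,m)$, where $F(i,0)=0$, $F(0,j)=-\infty$ for $j\ge1$, and
$$F(i,j)=\max\{F(i-1,j),\;F(i,j-1)+R_{i,j}\}. \tag{3}$$
This is the $O(nm)$ algorithm mentioned above. If $B_{i,j}=a_iq_j$ with $a,q\ge0$, Proposition 1 gives simply $z=q_1\max_iS_ia_i$. The proof also shows that an optimal assignment $\alpha$ yields $z$ in $O(n+m)$ steps, so we state our lower bounds for computing $z$.

### 2.2 Realizing an arbitrary matrix

We next observe that, up to an additive constant, the Monge property places no restriction on $R$.

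**Proposition 2** *Let $W$ be an $n\times m$ matrix with all $|W_{i,j}|\le\omega$, where $\omega>0$, and let $C=2n\omega$. The instance with unit demands and $\delta_{i,j}=(C+W_{i,j})/i$ satisfies (2) with strict inequalities, and $R(t)=mC+W(t)$ for every $t$.*

**Proof.** Clearly $\delta_{i,j}>0$. The inequality $\delta_{i,j}>\delta_{i+1,j}$ is equivalent to $C>iW_{i+1,j}-(i+1)W_{i,j}$, and the right-hand side is at most $(2n-1)\omega$. As $S_i=i$, we have $R_{i,j}=C+W_{i,j}$. ■

## 3 A quadratic lower bound for two attributes

A *two-attribute instance* has unit demands and is given by positive decreasing sequences $a_1,\dots,a_n$ and $b_1,\dots,b_n$, together with signs $s_1,\dots,s_m\in\{+1,-1\}$. Its benefits are given by (1), where $q_j$ and $r_j$ count the plus and minus signs among $s_j,\dots,s_m$. Thus each item improves on the next by one unit of one attribute. The matrix $B$ has rank at most two. It satisfies (2), because $\delta_{i,j}$ is $a_i$ or $b_i$ according to the sign $s_j$.

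Running times in this section refer to a RAM with words of $O(\log(n+m))$ bits. All $a_i$ and $b_i$ are ratios of integers of this length.

Our constructions divide the rows into consecutive *blocks* and the signs into consecutive *words*. A threshold vector can skip rows freely, so the main difficulty is to keep a word from spreading over several blocks. Call a word an *arch* if its signs sum to zero and every non-empty proper prefix has a positive sum.

**Proposition 3** *Let $s_1,\dots,s_L$ be an arch and let $g_1\le\dots\le g_L$ be integers. Then $\sum_ls_lg_l=0$ if $g_1=g_L$, and $\sum_ls_lg_l\le-1$ otherwise.*

**Proof.** Let $h_l=s_1+\dots+s_l$. As $h_L=0$, summation by parts gives $\sum_ls_lg_l=-\sum_{l<L}h_l(g_{l+1}-g_l)$. Here $h_l\ge1$ for all $l<L$. ■

In other words, adding a large multiple of (block number) × (sign) to each entry penalizes exactly those arches that meet more than one block. This addition does not require a third attribute.

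### 3.1 Longest common subsequences

Let $\mathrm{lcs}(x,y)$ denote the length of a longest common subsequence of the strings $x$ and $y$.

**Proposition 4** *Given $x\in\{0,1\}^N$ and $y\in\{0,1\}^M$, one can construct in $O(N+M)$ time an integer $C$ and a two-attribute instance with $n=3N+1$ and $m=8M$ such that*
$$z=mC+2\,\mathrm{lcs}(x,y).$$

**Proof.** The sign sequence is the concatenation of the words $w_{y_1},\dots,w_{y_M}$, where
$$w_0=(+,+,+,-,-,+,-,-),\qquad w_1=(+,+,-,+,+,-,-,-).$$
Both words are arches. Each row $i$ has a pair $(X_i,Y_i)$ of *base values*, the first for plus signs and the second for minus signs. We use three kinds of blocks:

* $Z$ has the single row $(0,0)$;
* $G_0$ has the row $(2,-5)$ followed by the row $(0,-1)$;
* $G_1$ has the row $(-1,0)$ followed by the row $(-5,2)$.

The sequence of blocks is $Z,G_{x_1},Z,G_{x_2},\dots,Z,G_{x_N},Z$. Let $g_i$ be the position in this sequence of the block containing row $i$, and define
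$$W_{i,j}=\begin{cases}X_i+16g_i&\text{if }s_j=+1,\\ Y_i-16g_i&\text{if }s_j=-1.\end{cases}$$
Proposition 2 with $\omega=32N+21$ gives a two-attribute instance, with
$$a_i=(C+X_i+16g_i)/i,\qquad b_i=(C+Y_i-16g_i)/i.$$
By Proposition 1, it remains to show that $\max_tW(t)=2\,\mathrm{lcs}(x,y)$.

Consider the contribution of one word to $W(t)$. If the word meets several blocks, its base values sum to at most $16$, so it contributes at most $0$ by Proposition 3. If it lies in one block, it contributes exactly the sum of its base values. This sum is $0$ in $Z$. In $G_0$ and $G_1$ it depends on the number $\ell$ of signs assigned to the first row:

| $\ell$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $w_0$ in $G_0$ | −4 | −2 | 0 | **2** | −2 | −6 | −4 | −8 | −12 |
| $w_1$ in $G_0$ | −4 | −2 | 0 | −4 | −2 | 0 | −4 | −8 | −12 |
| $w_0$ in $G_1$ | −12 | −8 | −4 | 0 | −2 | −4 | 0 | −2 | −4 |
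| $w_1$ in $G_1$ | −12 | −8 | −4 | −6 | −2 | **2** | 0 | −2 | −4 |

So a word with a positive contribution contributes $2$, lies in a block for the same letter, and uses both rows of that block. Since $t$ is non-decreasing, two words cannot both use both rows of one block. The words with positive contributions therefore define a common subsequence, and $W(t)\le2\,\mathrm{lcs}(x,y)$.

Conversely, take a longest common subsequence. Assign each matched word to the block of its partner so that it contributes $2$. Assign every other word to the copy of $Z$ that follows the most recently matched block, or to the first copy of $Z$ if nothing has been matched yet. This is a threshold vector with $W(t)=2\,\mathrm{lcs}(x,y)$. ■

### 3.2 Two market segments

We say that a two-attribute instance has *two segments* if $a_i/b_i$ takes only two values. Every row of $B$ is then a multiple of one of two vectors, and either segment on its own is a trivial rank one instance.

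In the *orthogonal vectors* problem we are given two sets $\mathcal U,\mathcal V\subseteq\{0,1\}^d$ of size $N$. The question is whether $u\cdot v=0$ for some $u\in\mathcal U$ and $v\in\mathcal V$. The padding by default blocks below follows the usual pattern of reductions from this problem [5, 6].

**Proposition 5** *The orthogonal vectors problem reduces in $O(Nd)$ time to computing $z$ for a two-attribute instance with two segments and $n,m=O(Nd)$.*

**Proof.** *Items.* For each $v\in\mathcal V$ we form a word. It starts with $(+,+,-)$. For $k=1,\dots,d$ it continues with $1+v_k$ plus signs, then $1+v_k$ minus signs, and then $(+,-)$. It ends with $(+,-,-)$. This word is an arch of length at most $6d+6$, with exactly $4d+4$ maximal runs of equal signs. The sign sequence is the concatenation of these $N$ words.

*Buyers.* Every block has $4d+4$ rows, and each row $i$ has one base value $c_i$. The block of a vector $u\in\mathcal U$ has the base values
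$$0,0,\quad -2u_1,0,2u_1,0,\quad\dots,\quad -2u_d,0,2u_d,0,\quad 0,0.$$
A *default* block has the base values $0,-1,0,\dots,0$. We list $N$ default blocks, then the blocks of the vectors in $\mathcal U$, and then $N$ more default blocks.

Let $g_i$ be the block number of row $i$. Let $\kappa_i=+1$ for odd $i$ and $\kappa_i=-1$ for even $i$. Put
$$\Lambda=12d+13,\qquad\omega=2+3N\Lambda,\qquad C=4nm\omega,\qquad\rho=1-\frac1{2n},$$
and $\theta_i=(C+c_i+\Lambda g_i\kappa_i)/i$. Note that $|i\theta_i-C|\le\omega$. We set $(a_i,b_i)=(\theta_i,\rho\theta_i)$ for odd $i$ and $(a_i,b_i)=(\rho\theta_i,\theta_i)$ for even $i$. Thus $\delta_{i,j}$ is $\theta_i$ if $s_j=\kappa_i$, and $\rho\theta_i$ otherwise. Both sequences are decreasing, since for $i<n$
$$\frac{\rho\theta_i}{\theta_{i+1}}\ge\rho\cdot\frac{C-\omega}{C+\omega}\cdot\frac{i+1}{i}\ge\Big(1-\frac1{2n}\Big)^2\frac n{n-1}>1.$$

*Optimal threshold vectors.* Call $t$ *proper* if $\kappa_{t_j}=s_j$ for all $j$. Proper vectors exist, as we can give each word its own default block and assign its $k$th run to the $k$th row. A proper vector has $R(t)\ge m(C-\omega)$. Any other vector has
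$$R(t)\le m(C+\omega)-\frac{C+\omega}{2n}<m(C-\omega).$$
Hence the optimum is attained by a proper vector. For proper vectors,
$$R(t)-mC=\sum_j\big(c_{t_j}+\Lambda g_{t_j}s_j\big).$$

Consider the contribution of the word of $v$ to this sum. If the word meets several blocks, then by Proposition 3 it contributes at most $2(6d+6)-\Lambda=-1$. Suppose that it lies in one block. Since $t$ is proper and non-decreasing, different runs use different rows. There are as many runs as rows, so the $k$th run is assigned to the $k$th row. The word then contributes $-1$ in a default block, and in the block of $u$ it contributes
$$\sum_{k=1}^d\big(-2u_k(1+v_k)+2u_k\big)=-2\,u\cdot v.$$

If there is no orthogonal pair, every word contributes at most $-1$, and $z\le mC-N$. If $u\cdot v=0$, assign the word of $v$ to the block of $u$. Assign the earlier words, in order, to distinct default blocks at the front, and the later words to distinct default blocks at the back. This gives $z\ge mC-N+1$. ■

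We combine these reductions with three published results. Recall that SETH asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\gamma)\nu})$ time.

* Under SETH, the orthogonal vectors problem has no $O(N^{2-\gamma}d^{O(1)})$ algorithm for any $\gamma>0$ [14].
* If $\mathrm{lcs}$ of two binary strings of length $N$ can be computed in $O(N^{2-\gamma})$ time for some $\gamma>0$, then $\mathsf E^{\mathsf{NP}}$ does not have non-uniform Boolean formulas of size $2^{o(\nu)}$ on inputs of length $\nu$ [1, Corollary 1].
* If it can be computed in $O(N^2/\log^cN)$ time for every $c$, then $\mathsf{NTIME}[2^{O(\nu)}]$ is not contained in non-uniform $\mathsf{NC}^1$ [1, Corollary 2].

Proposition 5 and the first result give part (a) below. Proposition 4 with $M=N$ and the other two give parts (b) and (c).

**Theorem 6** *Consider deterministic algorithms that compute $z$ for two-attribute instances, and let $\gamma>0$.*

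*(a) Under SETH, none runs in $O((n+m)^{2-\gamma})$ time, even on instances with two segments.*

*(b) If one runs in $O((n+m)^{2-\gamma})$ time on all two-attribute instances, then $\mathsf E^{\mathsf{NP}}$ does not have non-uniform formulas of size $2^{o(\nu)}$.*

*(c) If for every $c$ there is one that runs in $O((n+m)^2/\log^c(n+m))$ time on all two-attribute instances, then $\mathsf{NTIME}[2^{O(\nu)}]$ is not contained in non-uniform $\mathsf{NC}^1$.*

In both constructions $2nR$ is a matrix of short integers, so recursion (3) solves the hard instances in $O(nm)$ time in the same model. The lower bounds also apply when all buyers have to be served. As in [8, Theorem 14], it suffices to append an item with $q=r=0$.

## 4 The number of benefits needed for an approximation

In this section the demands are known, and $B$ is any extended Monge matrix whose entries are read one at a time. An *$\varepsilon$-estimate* is a number in $[(1-\varepsilon)z,\,z]$. We first give an algorithm and then show that its dependence on $\varepsilon$ is optimal among deterministic algorithms.

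Let $\lambda=1+\log_2(S_n/S_1)$. By (2),
$$R_{i',j}\ge\frac{S_{i'}}{S_i}\,R_{i,j}\qquad\text{whenever }i'\le i. \tag{4}$$
For $0<\eta\le1$, let $I_\eta$ be the set of rows obtained by starting at row $1$ and repeatedly moving from row $i$ to the first row $i'$ with $S_{i'}>(1+\eta)S_i$. Then $|I_1|\le\lambda$ and $|I_\eta|=O(\lambda/\eta)$. By (4), rounding a row index down to $I_\eta$ loses at most a factor $1+\eta$ in each entry of $R$.

Define the *mass* of column $j$ as $\mu_j=\sum_{i\in I_1}R_{i,j}$, and let $\mu=\sum_j\mu_j$. Then $R_{i,j}\le2\mu_j$ for all $i$. Every row sum of $R$ is at most $z$ by Proposition 1, so $\mu\le\lambda z$. The sum of row $i$ over an interval $[j,k]$ of columns is $S_i(B_{i,j}-B_{i,k+1})$, which takes two reads.

**Algorithm A**

1. Let $Q=4\lambda^2/\varepsilon$. Starting from $J$, bisect every interval that has more than one column and mass greater than $\mu/Q$, until there is none left.
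2. Form the table of the sums of the rows in $I_{\varepsilon/2}$ over the resulting intervals.
3. Apply (3) to this table. Return the value, and the prices given by Proposition 1 for the corresponding threshold vector.

**Proposition 7** *For $0<\varepsilon\le1$, Algorithm A returns an $\varepsilon$-estimate and prices with revenue at least $(1-\varepsilon)z$. It reads $O(\varepsilon^{-2}\lambda^3\log 2m)$ benefits.*

**Proof.** At most $Q$ intervals are bisected on each level, so $O(Q\log 2m)$ intervals arise in all. Each costs $O(\lambda/\varepsilon)$ reads, which gives the stated bound.

Step 3 maximizes $R(t)$ over the threshold vectors that are constant on the final intervals and use only rows in $I_{\varepsilon/2}$. To bound the loss, let $t$ be optimal among all threshold vectors. On each final interval $[j,k]$ with $j<k$, replace all thresholds by $t_j$. By (4) and the inequality $1-1/x\le\ln x$, this loses at most
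$$\sum_{l=j}^kR_{t_l,l}\Big(1-\frac{S_{t_j}}{S_{t_l}}\Big)\le\frac{2\mu}Q\,\ln\frac{S_{t_k}}{S_{t_j}}.$$
As $t$ is non-decreasing, the logarithms sum to at most $\lambda$ over all intervals. The total loss is thus at most $2\lambda^2z/Q=\varepsilon z/2$. Rounding the thresholds down to $I_{\varepsilon/2}$ leaves a value of at least $z(1-\varepsilon/2)/(1+\varepsilon/2)\ge(1-\varepsilon)z$. ■

**Proposition 8** *Let $n,m\ge N\ge8$ and $\varepsilon\le1/(9N)$. Every deterministic algorithm that returns an $\varepsilon$-estimate for all $n\times m$ instances with unit demands reads at least $N^2/8$ benefits on some instance.*

**Proof.** Appending zero rows and columns to $B$ preserves both (2) and $z$, so we may assume that $n=m=N$. Apply Proposition 2 with $W=0$ and $\omega=1$. The resulting instance has $z=2N^2$.

Suppose that the algorithm reads fewer than $N^2/8$ entries of this instance. More than $3N^2/8$ of the entries $(i,j)$ with $i\le j$ are then unread. Hence, for some $e\in\{0,\dots,N-1\}$, more than $3N/8$ of the entries $(i,i+e)$ are unread.

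Increase each of these unread benefits $B_{i,i+e}$ by $1/i$. The new instance is the one that Proposition 2 gives, again with $\omega=1$, for a matrix $W$ that is zero outside the changed rows. In a changed row $i$, its non-zero entries are $W_{i,i+e}=1$ and, if $i+e>1$, $W_{i,i+e-1}=-1$. In particular, the new instance satisfies (2).

The vector $t_j=\max\{1,j-e\}$ collects every entry $1$. It can collect an entry $-1$ only in row $1$. The new optimum $z'$ therefore satisfies $z'>2N^2+3N/8-1\ge2N^2+N/4$, and
$$(1-\varepsilon)z'>2N^2\Big(1-\frac1{9N}\Big)\Big(1+\frac1{8N}\Big)\ge2N^2.$$
The algorithm returns the same number on both instances, but no number is an $\varepsilon$-estimate for both. ■

For unit demands $\lambda=1+\log_2n$. Taking $N=\lfloor1/(9\varepsilon)\rfloor$, we obtain the following.

**Theorem 9** *Let $0<\varepsilon\le1/72$ and $n,m\ge1/\varepsilon$. For extended Monge matrices and unit demands, the worst-case number of benefits that the best deterministic algorithm reads to find an $\varepsilon$-estimate is $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log^3n\log m)$.*

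The argument does not cover randomized algorithms.

## 5 A cubic lower bound for DP algorithms with a limited product line

We now turn to $z_K$. Fix $n$, $m$, $K$ and unit demands. A *max-plus program* is a fixed sequence of steps. Each step computes an arbitrary affine function of the input, the sum of two earlier results, or the maximum of two earlier results. The last result is the output, and we count only the maxima. This extends the usual circuit model of dynamic programming [9] by allowing affine functions for free. It does not allow branching on the data.

Algorithm 1 of [8] and recursion (3) are max-plus programs in the benefits. So is the recursion
$$G_k(i,j)=R_{i,j}+\max\{G_k(i,j-1),\,F_{k-1}(i-1,j-1)\},$$
$$F_k(i,j)=\max\{F_k(i-1,j),\,G_k(i,j)\},$$
where $G_k(i,1)=R_{i,1}$ and terms with an index $0$ are omitted. Here $G_k(i,j)$ and $F_k(i,j)$ are the best values for the first $j$ columns using at most $k$ rows, with $t_j=i$ and $t_j\le i$ respectively. By Proposition 1, this recursion computes $z_K=F_K(n,m)$ with at most $2Knm$ maxima.

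For the lower bound, consider the complete tripartite graph with parts of sizes $k$, $n'$ and $m'$, indexed by $h$, $u$ and $v$. Give its edges weights $\xi_{h,u},\eta_{u,v},\zeta_{v,h}\in[-1,1]$, and let
$$T=\max_{h,u,v}\,(\xi_{h,u}+\eta_{u,v}+\zeta_{v,h})$$
be the largest weight of a triangle. We use the limit on the number of items to remember the index $h$. Kociumaka and Polak [10] use the hop limit of a shortest path in the same way.

**Proposition 10** *Let $n=2k+n'$, $m=2k+m'$ and $K=k+2$. There is an extended Monge matrix $B$, depending affinely on the edge weights, for which $z_K-T$ is a constant.*

**Proof.** Name the rows, in order, $H_1,\dots,H_k$, $U_1,\dots,U_{n'}$, $H'_1,\dots,H'_k$. Name the columns $E_1,\dots,E_k$, $V_1,\dots,V_{m'}$, $E'_1,\dots,E'_k$. We define two matrices, whose unspecified entries are zero.

The matrix $W^1$ has the entry $1$ at each $(H_h,E_h)$ and each $(H'_h,E'_h)$. It has the entry $2$ at each $(U_u,V_1)$ and the entry $-1$ at each $(U_u,E'_1)$.

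To define $W^0$, put $A_{h,u}=\xi_{h,u}-2h$ and $Z_{v,h}=\zeta_{v,h}+2h$.

* Row $U_u$ has $A_{h-1,u}-A_{h,u}$ in column $E_h$ for $h\ge2$. It has $A_{k,u}+\eta_{u,1}$ in column $V_1$, and $\eta_{u,v}-\eta_{u,v-1}$ in column $V_v$ for $v\ge2$.
* Row $H'_h$ has $Z_{v-1,h}-Z_{v,h}$ in column $V_v$ for $v\ge2$, and $Z_{m',h}$ in column $E'_1$.

Let $t$ use at most $k+2$ rows. A row of type $H$ or $H'$ contributes at most $1$ to $W^1(t)$. A row of type $U$ contributes at most $2$ if it receives $V_1$, and at most $0$ otherwise. So $W^1(t)\le k+3$.

Suppose that equality holds. Then exactly one row $U_u$ is used, and it receives $V_1$ but not $E'_1$. Also, $k+1$ rows of types $H$ and $H'$ are used, so both types occur, and each of these rows receives the column of its entry $1$. Let $E_1,\dots,E_h$ be the columns assigned to rows of type $H$, and let $H'_{h'}$ be the first row of type $H'$ that is used. Counting rows gives $h+(k-h'+1)\ge k+1$, that is, $h\ge h'$.

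Row $U_u$ receives exactly $E_{h+1},\dots,E_k,V_1,\dots,V_v$ for some $v$. The next row used is $H'_{h'}$. It receives $E'_{h'}$, and hence also $V_{v+1},\dots,V_{m'},E'_1$. The entries of $W^0$ telescope, and
$$W^0(t)=\xi_{h,u}+\eta_{u,v}+\zeta_{v,h'}-2(h-h')\le\xi_{h,u}+\eta_{u,v}+\zeta_{v,h}\le T.$$

Conversely, let $(h,u,v)$ be a triangle of weight $T$. Assign $E_l$ to $H_l$ for $l\le h$, the following columns up to $V_v$ to $U_u$, the following columns up to $E'_h$ to $H'_h$, and $E'_l$ to $H'_l$ for $l>h$. This vector uses $k+2$ rows and has $W^1(t)=k+3$ and $W^0(t)=T$.

Finally, let $\Lambda=m(2k+2)+3$ and $W=\Lambda W^1+W^0$. The entries of $W^0$ are at most $2k+2$ in absolute value. So a vector with $W^1(t)\le k+2$ has $W(t)\le(k+3)\Lambda-3\le(k+3)\Lambda+T$. Proposition 1 and Proposition 2 with $\omega=3\Lambda$ now give $z_K=mC+(k+3)\Lambda+T$. ■

The next proof adapts Schnorr's elimination argument [13] to programs that have free affine functions and need to be correct only on a bounded set.

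**Proposition 11** *A max-plus program that computes $T$ on the cube $\mathcal Q$ of weights in $(-1,1)$ has at least $kn'm'-1$ maxima.*

**Proof.** Let $\ell_\tau$ be the linear function giving the weight of the triangle $\tau$. Given triangles $\sigma$ and $\tau$, put weight $1/2$ on their edges and $0$ on all others. A triangle inside $\sigma\cup\tau$ shares two edges with one of them and so equals it. Thus $\sigma$ and $\tau$ are the only heaviest triangles at this point. By continuity:

(i) each $\ell_\tau$ equals $T$ on a non-empty open subset of $\mathcal Q$;

(ii) for $\sigma\ne\tau$, the points of $\mathcal Q$ with $\ell_\sigma=\ell_\tau=T$ include a non-empty relatively open subset of the hyperplane $\ell_\sigma=\ell_\tau$.

Say that a function $f$ *covers* $\tau$ if $f\ge\ell_\tau$ on $\mathcal Q$. We show by induction on $g$ that if a program with $g$ maxima computes a function $f\le T$ on $\mathcal Q$, then $f$ covers at most $g+1$ triangles. This suffices, as $T$ covers all $kn'm'$ triangles. If $g=0$, then $f$ is affine and the claim follows from (i).

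Let $g>0$. The first maximum in the program is $\max\{e_1,e_2\}$ for two affine functions $e_1,e_2$. Replacing it by $e_s$, where $s\in\{1,2\}$, gives a program with $g-1$ maxima and output $f_s$. By distributing sums over maxima, we find a finite set of pairs $(c,e)$, with $c\ge0$ and $e$ affine, such that
$$f_s=\max_{(c,e)}\,(ce_s+e),\qquad f=\max_{(c,e)}\,\big(c\max\{e_1,e_2\}+e\big)=\max\{f_1,f_2\}.$$
In particular $f_1,f_2\le T$ on $\mathcal Q$, so each covers at most $g$ triangles.

If $f$ covers $\tau$, then $f=\ell_\tau$ on an open set by (i). Hence $\ell_\tau$ is one of the finitely many functions $ce_s+e$, and $f_1$ or $f_2$ covers $\tau$. If $f_1$ covers every triangle that $f$ covers, we are done.

Otherwise fix a triangle $\sigma$ that is covered by $f$ but not by $f_1$. Then $\ell_\sigma=ce_2+e$ for some pair with $c>0$, and $\Delta=e_1-e_2$ is not identically zero. Moreover, $\ell_\sigma+c\Delta=ce_1+e\le T$ on $\mathcal Q$.

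Let $\tau$ be covered by $f$ but not by $f_2$. Then $\tau\ne\sigma$, and in the same way $\ell_\tau-c'\Delta\le T$ on $\mathcal Q$ for some $c'>0$. So $\Delta$ vanishes at every point of $\mathcal Q$ with $\ell_\sigma=\ell_\tau=T$. By (ii), $\ell_\tau-\ell_\sigma$ is a multiple of $\Delta$. The coefficient vectors of the functions $\ell_\tau$ are distinct $0/1$ vectors, so no three of them are collinear. There is therefore at most one such $\tau$, and $f$ covers at most $g+1$ triangles. ■

Substituting the matrix of Proposition 10 into a program for $z_K$ and subtracting a constant gives a program for $T$ with the same number of maxima. If $K\le\min\{n,m\}/3$, then $n'\ge n/3$ and $m'\ge m/3$. This proves our last result.

**Theorem 12** *Let $3\le K\le\min\{n,m\}/3$. Every max-plus program that computes $z_K$ for all $n\times m$ extended Monge matrices with unit demands has at least $(K-2)nm/9-1$ maxima. There is such a program with at most $2Knm$ maxima.*

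Theorem 12 concerns only this model. For general algorithms, Proposition 10 shows that computing $z_K$ is at least as hard as computing the largest weight of a triangle. That does not give a cubic bound, because for polynomially bounded integer weights the triangle problem can now be solved in truly subcubic time [4].
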